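\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE Power Allocation and Spectrum Sharing with Strategic Users:\\ The Optimal Convergence Time of Improvement Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\ge3$ strategic users who select one of $G$ quantized power profiles through a mechanism with taxes. The users take turns revising their messages, in any order and in any way that gains them more than $\eps\le 1/200$. We determine, up to a constant factor, how long this can last in the best mechanism.
(1) For quasi-linear utilities with arbitrary values in $[0,1]$, every mechanism whose $\eps$-equilibria lose at most $3\eps$ of welfare per user admits, for some utilities, a revision sequence of $\Omega(NG\ln(1/\eps))$ turns. This holds whatever the message spaces are.
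(2) For each $\eps$ we construct such a mechanism in which every revision sequence, from every starting point, ends within $O(NG\ln(1/\eps))$ turns. It is always budget balanced, and its Nash equilibria exist, are individually rational and are weakly Pareto optimal.
(3) These properties, with finite termination in place of the time bound, hold without quasi-linearity, given known bounds on the users' stakes and on their marginal utility of money.
(4) For weighted Shannon rates with bounded signal-to-noise ratios, a variant needs a number of turns that is polynomial in $N$, the number of bands and $1/\eps$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}

When wireless users interfere with one another, their joint power profile is a public good. Kakhbod and Teneketzis \cite{KT} gave a budget balanced game form for choosing among finitely many profiles, whose Nash equilibria (NE) are individually rational and weakly Pareto optimal. Because utilities are private, they follow \cite{RR} in reading a NE as the resting point of an unspecified exchange of messages. They leave open the problem of finding a process that reaches one.

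The simplest candidate lets any user who can gain by changing his message do so. In the game form of \cite{KT} this can go on forever. There each user announces an integer and a price, the rounded average of the integers selects a profile $x\in\{1,\dots,G\}$, and all taxes vanish when all prices are zero. Suppose user 1 values profile $x$ at $x/G$, user 2 values it at $1-x/G$, and the others value it at zero. A NE exists: everyone proposes profile 1, and the unit prices charged are $1/G$, $-1/G$ and $0$, respectively. Yet at zero prices users 1 and 2 can alternately move the profile to $G$ and to $1$, gaining $1-1/G$ each time.

In this paper we ask how far a change of game form can improve on this. We require that \emph{every} sequence of profitable revisions stop, so that the message exchange can remain unspecified. The difficulty is that a user who gains from one part of a revision can include arbitrary changes in the rest of it. He may erase or falsify what the mechanism has learned.

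We construct a game form that meets the requirement for every positive threshold on the gain. We then prove that, for quasi-linear utilities, its worst-case convergence time is optimal up to an absolute constant among all game forms. We also prove that no efficient game form meets the requirement for all utilities when the threshold is zero.

\subsection{Organization of the paper}

Section \ref{model} contains the model and the objective. Section \ref{mech} specifies the game form, Section \ref{interp} explains its components, and Section \ref{prop} establishes its properties. The lower bound is proved in Section \ref{lower}. Earlier work is discussed in Section \ref{related}, and Section \ref{concl} lists open problems.

\section{The Model and Objective}\label{model}

\subsection{The Model}

As in \cite{KT}, there are $N\ge3$ transmitter--receiver pairs, called users, and $f$ frequency bands. User indices are read modulo $N$. A power profile assigns to each user and band a level from a finite set containing zero, subject to a power budget $\bar W$ per user. Let $\Pi=\{1,\dots,G\}$ be the set of feasible profiles. Some positive level is feasible, so $G\ge2^N$. The symbol $0$ means that no feasible profile is selected, and $X=\Pi\cup\{0\}$.

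An outcome is a pair $(x,t)\in X\times\mathbb R^N$, where $t_i$ is the tax of user $i$. His utility is $V_i(x,t_i)$. We make three assumptions.

\noindent\textbf{(A1)}: Messages are broadcast, and $V_i$ is known only to user $i$.

\noindent\textbf{(A2)}: $V_i(0,0)=0$, and $V_i(0,\tau)\le V_i(x,\tau)\le V_i(0,\tau)+1$ for all $x\in X$ and $\tau\in\mathbb R$.

\noindent\textbf{(A3)}: There is a known $\kappa\ge1$ such that, for all $x\in X$ and $\tau<\tau'$,
\[
\tau'-\tau\le V_i(x,\tau)-V_i(x,\tau')\le\kappa(\tau'-\tau).
\]

In \cite{KT} it is assumed that $0$ is the worst alternative and that utility decreases in the tax. We add a bound on the stakes in (A2) and bounds on the marginal utility of money in (A3). We assume no concavity, monotonicity or differentiability in the powers.

Utilities are \emph{quasi-linear} if $V_i(x,\tau)=u_i(x)-\tau$, where $u_i(0)=0$ and $u\in\mathcal U:=[0,1]^{N\times G}$. We can then take $\kappa=1$. The \emph{welfare} is $w_u(x)=\sum_iu_i(x)$, and the \emph{loss} of $x$ is $\max_y w_u(y)-w_u(x)$.

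A \emph{proposal} is a pair $(x,p)$ consisting of $x\in\Pi$ and prices $p_i(y)\in[-1,1]$, one for each user $i$ and each $y\in X$, such that $\sum_ip_i(y)=0$ and $p_i(0)=0$. It is a \emph{Lindahl equilibrium} if
\[
V_i(x,p_i(x))\ge V_i(y,p_i(y))\quad\text{for all } i \text{ and all } y\neq x.
\]
It is \emph{strict} if all these inequalities are strict. Unlike in \cite{KT}, prices need not be proportional to the index of the profile.

\subsection{Objective}

A game form consists of message sets $\mathcal M_i$ and a map from message profiles to outcomes. All strategies are pure. For $\eta\ge0$, an \emph{$\eta$-improvement} is a change of one user's message that raises his utility by more than $\eta$. An \emph{$\eta$-NE} is a message profile that admits no $\eta$-improvement.

An \emph{$\eta$-path} is a finite or infinite sequence of successive $\eta$-improvements. A \emph{turn} is a maximal run of consecutive moves by one user. Replacing a finite turn by a single move yields another $\eta$-path. To find an improvement, a user needs only his own utility and the broadcast messages.

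Given $\eps\in(0,1/2]$, we seek a game form with the following features.
\begin{itemize}
\item (\textbf{P1}) NE exist, and their outcomes are weakly Pareto optimal.
\item (\textbf{P2}) At every NE each user has utility at least $0$.
\item (\textbf{P3}) The taxes sum to zero at every message profile.
\item (\textbf{P4}) For $\eta\le\eps$, every $\eta$-NE is Pareto optimal and individually rational up to $3\kappa^2\eta$ per user.
\item (\textbf{P5}) For $\eta>0$, every $\eta$-path is finite.
\item (\textbf{P6}) For quasi-linear utilities, every $\eps$-path has $O(NG\ln(1/\eps))$ turns.
\end{itemize}
Apart from existence, (P1)--(P3) are the objectives of \cite{KT}.

\section{A Mechanism for Power Allocation and Spectrum Sharing}\label{mech}

\noindent\textbf{Transcripts.}
A transcript is a \emph{root}, which can be any proposal, followed by a finite sequence of actions. Each action is taken by one user, its \emph{actor}. The actions are grouped into rounds $k=0,1,2,\dots$, and each round has a proposal $(x,p)$. The proposal of round $0$ is the root. A round $k\ge1$ has levels $r=0,\dots,k+2$, for which we set
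\[
\delta_r=2^{1-r}\eps\quad(0\le r\le k+1),\qquad \delta_{k+2}=0.
\]
Every transcript is of one of three kinds, which determines its outcome and the actions that may extend it.

\begin{enumerate}
\item \emph{A root $(x,p)$.} The outcome is $x$ with taxes $p_j(x)$. Any user $j$ may \emph{object} by naming some $y\in X\setminus\{x\}$. The price of this objection is $\pi=p_j(y)$.

\item \emph{An open transcript at level $r$, with last actor $i$.} The outcome is $x$ with taxes
\[
t_j=p_j(x)+\delta_r1\{j=i+1\}-\delta_r1\{j=i+2\}.
\]
If $\delta_r>0$, user $i+1$ may \emph{confirm}. This gives an open transcript at level $r+1$ of the same round. Any user $j\ne i$ may instead object by naming some $y\in X\setminus\{x\}$, at the price
\[
\pi=\begin{cases}p_j(y)+2\kappa\delta_{r+1},& \text{if } j=i+1\text{ and }\delta_r>0,\\ p_j(y),&\text{otherwise.}\end{cases}
\]

\item \emph{A suspended transcript}, that is, one ending with an objection. Let $j$ be the objector, $y$ the alternative he named and $\pi$ the price. The outcome is $y$ with taxes $t_j=\pi$, $t_{j+1}=3$, $t_{j+2}=-3-\pi$, and zero for the other users. The only available action is for user $j+1$ to \emph{reopen}. This starts the next round with an open transcript at level $0$.
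\end{enumerate}
No user acts twice in a row. At every transcript the taxes sum to zero and each is at most $3\kappa$.

\noindent\textbf{Proposals.}
Let $n=\lceil3NG\ln(2/\eps)\rceil$. Fix a sequence $\xi^1,\xi^2,\dots$ of proposals in which every member of a countable dense set of proposals appears infinitely often. For $b\ge1$, round $b(n+1)$ uses $\xi^b$.

The remaining rounds $k\ge1$ are \emph{search rounds}. They form \emph{blocks} of $n$ consecutive rounds. Each block maintains a set $K$, initially $K=\mathcal U$. In a search round, let $\hat u$ be the centroid of $K$. The proposal consists of the first maximizer $x\in\Pi$ of $w_{\hat u}$ and the prices
\begin{equation}\label{prices}
p_i(y)=\hat u_i(y)-w_{\hat u}(y)/N.
\end{equation}
If the round ends with user $j$ naming $y$, then $K$ is replaced by
\begin{equation}\label{cut}
\{v\in K:\ v_j(y)-v_j(x)\ge\hat u_j(y)-\hat u_j(x)\}.
\end{equation}
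This is a cut through the centroid, so $K$ remains a convex body. Thus the proposal of each round is determined by the preceding transcript.

\noindent\textbf{Message space.}
The set $\mathcal M_i$ consists of all roots and all transcripts whose last actor is $i$. For a transcript $s$, let $s|_i$ be the longest prefix of $s$ that lies in $\mathcal M_i$.

At a message profile $m$, users $i$ and $j$ \emph{agree} if some transcript $s$ satisfies $s|_i=m_i$ and $s|_j=m_j$. Otherwise they \emph{conflict}. Let $c$ be the number of conflicting pairs, and let $c_i$ be the number of those that contain $i$.

\noindent\textbf{Outcome function.}
The profile $m$ is \emph{consistent} if $m=(s|_1,\dots,s|_N)$ for some transcript $s$. Then $s$ is the longest of the messages, we identify $m$ with $s$, and the outcome is that of $s$. At an inconsistent profile the outcome is $0$, with taxes
\begin{equation}\label{fine}
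t_i=4\kappa\,c_i-\frac{4\kappa}{N-2}\,(c-c_i).
\end{equation}

\section{Interpretation of the Mechanism}\label{interp}

A user's message is the history of a negotiation up to his own latest action. The first term of \eqref{fine} charges him for contradicting the others. The second term returns the fines of the other pairs, and does not depend on his message. As a result, a user can profitably alter only the last entry of a consistent history. Once somebody else has acted, that entry is locked.

An objection is the purchase of another profile at the posted price, so a profitable objection reveals an inequality about the objector's utility. Reopening always yields a large gain. For this reason the user who reopens is given no choice: any choice he made along with it would reveal nothing.

At a resting point, however, every user must face nearly Lindahl prices, including the last actor. Confirmations restore this. They pass an overcharge around the users and halve it each time. The surcharge $2\kappa\delta_{r+1}$ prevents a user from objecting merely to escape the overcharge. The last level removes the overcharge, so that exact equilibria can be reached.

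The search rounds provide speed for quasi-linear utilities. The proposals $\xi^b$ provide termination for general utilities. Restarting $K$ in each block discards any false information contained in the initial messages.

\section{Properties of the Mechanism}\label{prop}

We proceed as follows. We first show that Lindahl equilibria exist (Lemma \ref{exist}). We then describe the moves available to a user and what they gain him (Lemmas \ref{conflict}--\ref{gains}), and characterize exact and approximate equilibria (Theorem \ref{eq}). Next we show that every path soon does nothing but extend the transcript (Lemma \ref{forward}). From this we derive termination (Theorem \ref{term}) and the time bounds (Theorems \ref{time} and \ref{net}). Assumptions (A1)--(A3) hold throughout.

\begin{lemma}\label{exist}
A Lindahl equilibrium exists. For quasi-linear utilities, a strict one exists whenever $w_u$ has a unique maximizer.
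\end{lemma}
\begin{IEEEproof}
Fix $y\in X$. By (A3), the tax that gives user $i$ utility $\lambda$ at $y$ is a continuous decreasing bijection of $\lambda\in\mathbb R$. Hence there is a unique $\lambda(y)$ at which these taxes sum to zero. Call the resulting taxes $p_i(y)$.

One of them is nonnegative and one is nonpositive, so $0\le\lambda(y)\le1$ by (A2). By (A3), $|p_i(y)|\le|V_i(y,0)-\lambda(y)|\le1$. Also $\lambda(0)=0$ and $p_i(0)=0$.

At these prices every user has utility $\lambda(y)$ at $y$. So any $x\in\Pi$ that maximizes $\lambda$ gives a Lindahl equilibrium, which is strict if $x$ is the only maximizer in $X$. For quasi-linear utilities, $\lambda=w_u/N$.
\end{IEEEproof}

The next lemma shows that the users cannot become stuck in disagreement.

\begin{lemma}\label{conflict}
A message profile is consistent if and only if $c=0$. If $c>0$, some user $i$ can lower $c_i$ by changing his message.
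\end{lemma}
\begin{IEEEproof}
Consider the graph that joins agreeing users. Let $S$ be a nonempty set of users, and let $i\in S$ have a longest message in $S$. Suppose $j\in S$ agrees with $i$ through a transcript $s$. Then $m_j$ is a prefix of $m_i$, which is a prefix of $s$. Since $m_j=s|_j$, we get $m_j=(m_i)|_j$. Thus the single transcript $m_i$ generates the messages of $i$ and of all his neighbors in $S$.

This has two consequences. First, the messages of any clique are generated by one transcript, which proves the first assertion. Second, every nonempty induced subgraph has a simplicial vertex, that is, one whose neighbors form a clique. So there is no induced cycle of length four or more.

By Dirac's theorem \cite{Dirac}, a graph with no such cycle is either complete or has two nonadjacent simplicial vertices. If $c>0$, let $i$ and $j$ be such vertices, with $\deg i\le\deg j$. User $j$ and his neighbors form a clique of size $\deg j+1$ that does not contain $i$. Let $s$ generate their messages. By sending $s|_i$, user $i$ agrees with more than $\deg i$ users.
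\end{IEEEproof}

We can now describe the unilateral moves.

\begin{lemma}\label{moves}
The mechanism is always budget balanced. Moreover:
\begin{enumerate}
\item[(a)] At an inconsistent profile some user can gain at least $1$, and every improvement lowers $c$.
\item[(b)] A move from a consistent profile to an inconsistent one is never an improvement.
\item[(c)] Consider a consistent profile $s$ and a user $i$. Let $g$ be $s$ without its last action if $i$ is the last actor, and let $g=s$ otherwise. The consistent profiles that $i$ can reach are exactly $g$ and the extensions of $g$ by one action of $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Taxes are balanced at every transcript. They are balanced in \eqref{fine} because $\sum_ic_i=2c$ and $\sum_i(c-c_i)=(N-2)c$.

Suppose user $i$ moves between a consistent and an inconsistent profile, in either direction. At the inconsistent one $c_i=c\ge1$, so his utility is at most $V_i(0,4\kappa)$. At the consistent one it is at least $V_i(0,3\kappa)\ge V_i(0,4\kappa)+1$. This proves (b).

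In a move between two inconsistent profiles, $c-c_i$ does not change. So the move is an improvement exactly when it lowers $c_i$, and then it gains at least $4\kappa$. Together with Lemma \ref{conflict} and the previous paragraph, this proves (a).

For (c), note that $g$ is the message of some user other than $i$. This is its last actor, or any other user if $g$ is a root. Also, the messages of all users other than $i$ are prefixes of $g$. So a transcript generates these messages exactly when it begins with $g$ and all its later actions are by $i$. There is at most one such action, because no user acts twice in a row.
\end{IEEEproof}

The following lemma evaluates the three kinds of action.

\begin{lemma}\label{gains}
Reopening gains the actor at least $1$. Confirming at level $r$ gains him at least $\delta_r$, and exactly $\delta_r$ if his utility is quasi-linear. In a round $k\ge1$ with proposal $(x,p)$, an objection at level $r$ in which user $j$ names $y$ gains him at most
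\begin{equation}\label{obj}
V_j(y,p_j(y))-V_j(x,p_j(x))+\kappa2^{-k}\eps\,1\{r=k+1\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Before reopening, the actor $j$ has utility at most $V_j(0,3)+1$. Afterwards he has at least $V_j(0,1)\ge V_j(0,3)+2$. Confirming leaves the power profile unchanged and lowers the actor's tax by $\delta_r$.

Consider an objection, and let $i$ be the previous actor. If $j\ne i+1$ or $\delta_r=0$, then user $j$ was paying at most $p_j(x)$ and now pays $p_j(y)$. Otherwise, by (A3), his utility was at least $V_j(x,p_j(x))-\kappa\delta_r$ and is now at most $V_j(y,p_j(y))-2\kappa\delta_{r+1}$. The difference $\delta_r-2\delta_{r+1}$ is zero unless $r=k+1$, in which case it equals $2^{-k}\eps$.
\end{IEEEproof}

Our first theorem establishes (P1), (P2) and (P4).

\begin{theorem}\label{eq}
The NE outcomes are exactly the allocations $(x,p(x))$ of Lindahl equilibria. In particular, a NE exists. If $0\le\eta\le\eps$ and $(x,t)$ is the outcome of an $\eta$-NE, then:
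\begin{enumerate}
\item[(a)] every user has utility at least $-3\kappa^2\eta$;
\item[(b)] no outcome with balanced taxes raises every user's utility by more than $3\kappa^2\eta$;
\item[(c)] for quasi-linear utilities, the loss of $x$ is at most $3\kappa^2N\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemmas \ref{moves} and \ref{gains}, an $\eta$-NE is either a root or an open transcript with $\delta_r\le\eta$. Let $(x,p)$ be its proposal. Then $|t_j-p_j(x)|\le\eta$ for every $j$.

We claim that every user $j$ can obtain any $y\ne x$ at a tax of at most $p_j(y)+2\kappa\eta$. This is clear at a root. At an open transcript it is clear for all users except the last actor. Since $\delta_0=2\eps>\eta$, we have $r\ge1$, so the last action is a confirmation at level $r-1$. By Lemma \ref{moves}(c), its actor $j$ can replace it by an objection, at the price $p_j(y)+2\kappa\delta_r$. This proves the claim.

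The equilibrium condition and (A3) now give
\begin{equation}\label{approx}
V_j(x,t_j)\ge V_j(y,p_j(y))-3\kappa^2\eta\qquad\text{for all }j\text{ and all }y\in X,
\end{equation}
where the case $y=x$ uses $|t_j-p_j(x)|\le\eta$. Taking $y=0$ proves (a). If $(y,t')$ has balanced taxes, then $t'_j\ge p_j(y)$ for some $j$, which proves (b). Summing \eqref{approx} over $j$ proves (c). For $\eta=0$ we have $t=p(x)$, and \eqref{approx} says that $(x,p)$ is a Lindahl equilibrium.

Conversely, let all users send the same Lindahl equilibrium as a root. No objection is an improvement, and by Lemma \ref{moves} neither is any other deviation. Existence follows from Lemma \ref{exist}.
\end{IEEEproof}

We turn to the dynamics. The next lemma applies to every starting profile.

\begin{lemma}\label{forward}
On any $\eta$-path, every turn is finite. After the first $\binom N2+2$ turns, every turn starts at a consistent profile and appends one action to the transcript.
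\end{lemma}
\begin{IEEEproof}
With the other messages fixed, a user can reach at most $N$ different utilities at inconsistent profiles. By Lemma \ref{moves}(c) he can reach at most $G+2$ consistent profiles. So each turn is finite, and we may treat it as one move.

By Lemma \ref{moves}, the profile is consistent after at most $\binom N2$ turns and remains so. From then on a turn appends an action, replaces the last action, or deletes the last action. After a turn that appends or replaces, the mover is the last actor. The next mover is a different user, who can only append. The same then holds for all later turns.

By Lemma \ref{gains}, deleting a confirmation or a reopening is a loss, so only objections are deleted. The action preceding an objection, if there is one, is not an objection. Hence a deletion is never followed by another deletion. So at most two turns from consistent profiles fail to append.
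\end{IEEEproof}

The following theorem establishes (P5) and treats the threshold zero as well.

\begin{theorem}\label{term}
No improvement path contains a cycle. For $\eta>0$, every $\eta$-path is finite. If a strict Lindahl equilibrium exists, then every $0$-path is finite, so every maximal $0$-path ends at a NE.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{forward}, the transcript grows without bound along an infinite path. This excludes cycles, because a cycle could be repeated forever. Each round has finitely many actions, so an infinite $\eta$-path contains, for every large $k$, an objection in round $k$ that gains more than $\eta$.

Let $(x,p^*)$ be a Lindahl equilibrium, chosen strict if possible, and set
\[
\mu=\min_{j,\;y\ne x}\big[V_j(x,p^*_j(x))-V_j(y,p^*_j(y))\big]\ge0.
\]
For any $\beta>0$, infinitely many rounds $k$ use a proposal $(x,p)$ with $\|p-p^*\|_\infty\le\beta$. By \eqref{obj}, an objection in such a round gains at most $-\mu+2\kappa\beta+\kappa2^{-k}\eps$. If $\eta+\mu>0$, this is less than $\eta$ for small $\beta$ and large $k$, a contradiction.
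\end{IEEEproof}

We now establish (P6).

\begin{theorem}\label{time}
For every $u\in\mathcal U$, every $\eps$-path has at most
\[
6n+\tbinom N2+5=O(NG\ln(1/\eps))
\]
turns.
\end{theorem}
\begin{IEEEproof}
Discard the first $\binom N2+2$ turns, so that every remaining turn appends an action. Call a round \emph{complete} if both its reopening and its objection are among the remaining turns.

A confirmation gains $\delta_r$, which exceeds $\eps$ only for $r=0$. So at most three of the remaining turns belong to any one round. Moreover, the objection in a complete round $k$ occurs at a level $r\le1<k+1$.

Consider a complete search round that ends with user $j$ naming $y$, and write $Z(v)=v_j(y)-v_j(x)$. Since $x$ maximizes $w_{\hat u}$, \eqref{prices} gives $p_j(y)-p_j(x)\ge Z(\hat u)$. The objection gains more than $\eps$, so \eqref{obj} yields
\begin{equation}\label{margin}
Z(u)>Z(\hat u)+\eps.
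\end{equation}
Therefore the cut \eqref{cut} removes no $v$ with $\|v-u\|_\infty\le\eps/2$. The set of such $v$ in $\mathcal U$ has volume at least $(\eps/2)^{NG}$.

By Gr\"unbaum's theorem \cite{Grunbaum}, a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. If all $n$ rounds of a block were complete, we would obtain
\[
(\eps/2)^{NG}\le(1-1/e)^n<e^{-n/3}\le(\eps/2)^{NG},
\]
which is impossible.

The complete rounds are consecutive, and any $2n$ consecutive rounds contain a whole block. So there are at most $2n-1$ complete rounds. The remaining turns thus belong to at most $2n+1$ rounds, and number at most $6n+3$. Finally, $\binom N2\le NG$.
\end{IEEEproof}

The number $G$ is exponential in $N$. When the utilities are known to lie in a smaller class, a different search removes the dependence on $G$.

\begin{theorem}\label{net}
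Let $\mathcal C\subseteq\mathcal U$, and let $H\subseteq\mathcal U$ be a finite set such that every member of $\mathcal C$ is within $\eps/4$ of $H$ in the sup norm. There is a budget balanced game form for which Theorems \ref{eq} and \ref{term} hold and, for $u\in\mathcal C$, every $\eps$-path has $O(\eps^{-1}\ln|H|+N^2)$ turns.
\end{theorem}
\begin{IEEEproof}
We change only the search rounds, whose proposals played no role in Theorems \ref{eq} and \ref{term}. Let $n=\lceil5\eps^{-1}\ln|H|\rceil+1$, and start each block with $K=H$. Let $\hat u$ be the average of $K$, or zero if $K$ is empty. Replace \eqref{cut} by $\{v\in K:Z(v)>Z(\hat u)+\eps/2\}$.

By \eqref{margin}, a point of $H$ nearest to $u$ survives every complete round. On $K$, the function $Z+1$ is nonnegative and has average $Z(\hat u)+1\le2$. By Markov's inequality, each cut keeps at most a fraction $4/(4+\eps)\le e^{-\eps/5}$ of $K$. So the rounds of a block cannot all be complete, and the count in Theorem \ref{time} applies.
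\end{IEEEproof}

As an application, consider the weighted Shannon rates
\[
u_i(x)=\frac{\theta_i}{f\ln(1+S)}\sum_{b=1}^f\ln\Big(1+\frac{h_{ii}(b)\,a_i^b}{1+\sum_{j\ne i}h_{ji}(b)\,a_j^b}\Big).
\]
Here $a_j^b\in[0,1]$ is the power of user $j$ in band $b$ under $x$, divided by $\bar W$. The weights $\theta_i\in[0,1]$ and the normalized gains $h_{ji}(b)\in[0,S]$ are private. Changing each of these $N(Nf+1)$ parameters by at most $\zeta$ changes $u_i$ by at most $\zeta(1+N/\ln(1+S))$. For fixed $S$, a grid of mesh proportional to $\eps/N$ therefore serves as $H$. Every $\eps$-path then has
\[
O\big(N^2f\,\eps^{-1}\ln(N/\eps)\big)
\]
turns, whatever the number of power levels.

\section{A Lower Bound for Every Mechanism}\label{lower}

We now consider an arbitrary game form with outcomes in $X\times\mathbb R^N$. We assume nothing about its message sets, and we require neither continuity, budget balance nor individual rationality. Let $T=\lfloor N(G-1)/12\rfloor$.

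\begin{theorem}\label{lb}
Fix a game form, a message profile $m^0$, and $\eta,\gamma\ge0$. Suppose that, for every $u\in\mathcal U$, every $\eta$-NE reachable from $m^0$ by an $\eta$-path has loss at most $N\gamma$.
\begin{enumerate}
\item[(a)] For every integer $q\ge1$ with $2\gamma\cdot18^q<1$, some $u\in\mathcal U$ has an $\eta$-path from $m^0$ that is infinite or has at least $qT$ turns.
\item[(b)] If $\gamma=0$, some $u\in\mathcal U$ has an infinite $\eta$-path from $m^0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume that no $u\in\mathcal U$ has an infinite $\eta$-path from $m^0$, since otherwise both parts hold. We construct a path from $m^0$ together with a shrinking closed box $B\subseteq\mathcal U$. The center $z$ of $B$ will always satisfy
\begin{equation}\label{tie}
\sum_iz_i(y)=N/2\qquad\text{for all }y\in\Pi.
\end{equation}
Initially $B=\mathcal U$. The construction runs in phases $\ell=1,\dots,q$. In phase $\ell$, put $\rho=18^{-\ell}/2$, so that $\rho>\gamma$. Each coordinate $(i,y)$ of $B$ is either \emph{free}, with radius $18\rho$, or \emph{fixed}, with radius $\rho$. All coordinates are free when a phase begins.

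For $x\in X$, define $u^x\in B$ by
\[
u^x_i(y)=\begin{cases}z_i(y)+\rho,&y=x,\\ z_i(y)-\rho,&y\ne x,\end{cases}\qquad y\in\Pi.
\]
Let $m$ be the current message profile and $x$ the alternative it selects. We maintain two invariants.
\begin{itemize}
\item[(I1)] The path so far is an $\eta$-path for every $u\in B$.
\item[(I2)] If a move has been made in this phase, the last mover has no $\eta$-improvement at $m$ under $u^x$.
\end{itemize}
Suppose that at most $N(G-1)/3$ coordinates are fixed. We show how to add a move, by a user other than the last mover of this phase, while fixing at most four more coordinates.

\emph{Step 1: finding a mover.} If some user $j$ has an $\eta$-improvement under $u^x$, we choose him. By (I2) he is not the last mover.

Otherwise $m$ is an $\eta$-NE under $u^x$. There are at least $G-1$ profiles in $\Pi\setminus\{x\}$, so one of them, $y$, has at least $2N/3\ge2$ free coordinates. Let $J$ be the set of users $j$, other than the last mover, for which $(j,y)$ is free. Then $|J|\ge2N/3-1\ge N/3$. Obtain $v$ from $u^x$ by adding $9\rho$ to the coordinates $(j,y)$ with $j\in J$. Then $v\in B$, and \eqref{tie} gives
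\[
w_v(y)-w_v(x)\ge\Big(\frac N2-N\rho+9\rho|J|\Big)-\Big(\frac N2+N\rho\Big)\ge N\rho>N\gamma.
\]
By (I1), $m$ is reachable from $m^0$ under $v$. By the hypothesis, it is therefore not an $\eta$-NE under $v$. Only the utilities of users in $J$ have changed, so some $j\in J$ has an $\eta$-improvement under $v_j$.

Choose another free coordinate $(j',y)$. Raise $z_j(y)$ by $9\rho$, lower $z_{j'}(y)$ by $9\rho$, and fix both coordinates. The new box lies inside the old one, and \eqref{tie} still holds. With the new center, $u^x_j=v_j$. So user $j$ now has an $\eta$-improvement under $u^x$.

\emph{Step 2: making the move.} Let user $j$ make $\eta$-improvements under $u^x_j$ until he has none. This process stops, since otherwise $u^x\in B$ would have an infinite $\eta$-path from $m^0$. Merge these improvements into one move, and let $x'$ be the alternative it selects. Fix the coordinates $(j,x)$ and $(j,x')$ without moving their centers, omitting either one if its alternative is $0$.

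Every $u$ in the new box satisfies
\[
u_j(x')-u_j(x)\ge u^x_j(x')-u^x_j(x).
\]
So the move is an $\eta$-improvement for all such $u$, and (I1) is preserved. User $j$ has no further $\eta$-improvement under $u^x_j$, and the function $u^{x'}_j-u^x_j$ attains its maximum over $X$ at $x'$. Hence he has none under $u^{x'}_j$ either, and (I2) is preserved.

\emph{Step 3: counting.} Since $4T\le N(G-1)/3$, we can make $T+1$ moves in the phase, with consecutive movers distinct. We then fix all remaining coordinates and begin the next phase. Only the first move of a phase can continue an earlier turn. So after $q$ phases the path has at least $qT$ turns, which proves (a).

If $\gamma=0$, the phases continue forever. The boxes are nested and compact, so they have a common point $u$. By (I1), the infinite path is an $\eta$-path for $u$. This proves (b).
\end{IEEEproof}

Combining the two bounds determines the optimal convergence time.

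\begin{corollary}\label{tight}
Let $0<\eps\le1/200$. Consider the game forms in which, for all $u\in\mathcal U$, every $\eps$-path is finite and every $\eps$-NE has loss at most $3N\eps$. The least achievable worst-case number of turns of an $\eps$-path is
\[
\Theta\big(NG\ln(1/\eps)\big),
\]
with absolute constants. This remains true if (P1)--(P3) are also required, and whether the starting profile is arbitrary or chosen by the designer.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Lemma \ref{moves} and Theorems \ref{eq}, \ref{term} and \ref{time} with $\kappa=1$. For the lower bound, apply Theorem \ref{lb} with $\eta=\eps$, $\gamma=3\eps$ and $q=\lceil\log_{18}(1/(6\eps))\rceil-1\ge1$. Since $G\ge2^N\ge8$, we have $T\ge N(G-1)/24$.
\end{IEEEproof}

For quasi-linear utilities, a weakly Pareto optimal outcome with balanced taxes has zero loss. So Theorem \ref{lb}(b), with $\eta=0$, shows that \emph{every} game form satisfying (P1) and (P3) has an infinite improvement path for some $u\in\mathcal U$. By Lemma \ref{exist} and Theorem \ref{term}, our game form has such a path only if two profiles tie for the maximum welfare. Thus the last assertion of Theorem \ref{term} cannot be extended to all utilities by any choice of mechanism.

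\section{Related Work}\label{related}

The model and the objectives (P1)--(P3) come from \cite{KT}, whose game form descends from those of Hurwicz \cite{Hurwicz} and Walker \cite{Walker}. As in \cite{KT}, we tax disagreement and rebate the proceeds to other users. We answer the question of a convergent process by changing the game form, and we need the bounds in (A2) and (A3), which \cite{KT} does not assume.

The closest work on dynamics is by Cabrales \cite{Cabrales} and by Cabrales and Serrano \cite{CS}. They study mechanisms of Maskin's type \cite{Maskin} when profitable revisions are chosen at random. Convergence with probability one is compatible with infinite improvement paths. Our guarantee covers every path and comes with a tight bound on its length.

Chen \cite{Chen} gave supermodular mechanisms for Lindahl allocations, and Healy and Mathevet \cite{HM} gave contractive ones. These are much simpler than ours, but they rely on a divisible public good and concave utilities. Finiteness of all improvement paths, and of all $\eta$-paths for $\eta>0$, are the finite and approximate finite improvement properties of Monderer and Shapley \cite{MS}. Kukushkin \cite{Kukushkin} studies finite game forms that are acyclic for all preferences.

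Nisan and Segal \cite{NS} showed that communication which verifies efficiency must reveal supporting prices, and obtained lower bounds from environments in which all alternatives tie. Condition \eqref{tie} follows their idea. Communication bounds can be turned into bounds on learning time \cite{ConS}, but here that route loses the order $\ln(NG)$ bits needed to name a mover and a profile. Theorem \ref{lb} avoids this loss by constructing the path directly, in the manner of the resisting oracles of \cite{NY}.

Posting Lindahl prices for estimated utilities and learning from the resulting demands is an idea of Lahaie and Parkes \cite{LP}. Cutting through the centroid is the method of Levin \cite{Levin} and Newman \cite{Newman}. Such procedures presume an outside party who controls the order of the queries and remembers the answers. Our game form has no such party, since its outcome depends only on the current messages. Echenique and N\'u\~nez \cite{EN} use balanced prices on a finite set of alternatives to implement efficient outcomes in subgame perfect equilibrium of a sequential game.

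To our knowledge, Corollary \ref{tight} is the first tight bound on the length of improvement paths that ranges over all efficient game forms for a finite public decision.

\section{Conclusion}\label{concl}

The guarantees of \cite{KT} can be supplemented, under (A2) and (A3), by existence of equilibria and by termination of every improvement process with a positive threshold. For unrestricted quasi-linear utilities in $[0,1]$, the optimal worst-case time is $\Theta(NG\ln(1/\eps))$ turns.

Several questions remain open. Our lower bound concerns worst-case improvements and unrestricted utilities, and we have not determined the optimal time for best replies or for Shannon rates. Our users are myopic, and our bounds count turns rather than the computation needed to form a proposal. Finally, the construction needs at least three users and uses discrete transcripts of unbounded length. We do not know whether (P1)--(P5) can be achieved with two users, or with a continuous outcome function on connected message sets.

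\end{document}
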